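# Limits of Fast and Stable Calculation of Feature Contributions in Boosting Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Q-SHAP decomposes the $R^2$ of $K$ boosted trees with $L$ leaves into Shapley values by summing $KnL^2$ terms, one for each tree, sample and pair of leaves. The pairs can be avoided for oblivious trees, which raises the question of whether they can be avoided for all balanced trees. We show that the answer depends on numerical stability. Any arithmetic circuit that retains the componentwise error bound of the leaf-pair sum needs $KnL^2/\mathrm{polylog}(KnL)$ operations, even for one feature and for complete trees of depth $D=\log_2L$. This bound is unconditional, and it allows subtraction and arbitrary precomputed constants. Without the stability requirement, we calculate the same values exactly in $O(3.99^D)$ operations per sample on every tree of depth $D$, whereas earlier methods need $4^D$ in the worst case.

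## 1 Introduction

Shapley values of $R^2$ describe how a fitted model divides the explained variation among its features. Model-agnostic methods estimate such values by sampling feature subsets (Covert et al., 2020; Williamson and Feng, 2020). The structure of a tree makes exact calculation possible.

For a single prediction, the cost is almost linear in the number of leaves. TreeSHAP takes $O(LD^2)$ operations on a tree with $L$ leaves and depth $D$ (Lundberg et al., 2020), and later algorithms improve the dependence on $D$ (Li et al., 2026; Mohammadi et al., 2026; Wettenstein et al., 2026). Decomposing $R^2$ also requires Shapley values of the squared prediction. Jiang et al. (2025) obtain them with Q-SHAP, which sums over pairs of leaves in $O(L^2D^2)$ operations per sample.

Two recent papers reduce this cost. Jiang et al. (2026) reach $O(LD)$ for oblivious trees, where all nodes at one depth use the same split. For general trees, Guha (2026) gives an $O(L^2D)$ traversal and a second method that tabulates the feature subsets of each path. Both need at least $4^D$ operations on a complete tree with no feature repeated along a path. Guha also points out that counting the visited pairs does not give a lower bound. Hardness results such as those of Van den Broeck et al. (2022) concern other models or other games. We know of no published superlinear lower bound for the problem that Q-SHAP solves.

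In this paper, we prove that the leaf-pair sum is optimal among componentwise stable circuits, up to logarithmic factors. The bound holds jointly in the numbers of trees, samples and leaves, and it holds on perfectly balanced trees. We also show that no choice of balanced trees could remove the stability requirement, because every tree of depth $D$ admits an exact calculation in $O(3.99^D)$ operations.

Deriving lower bounds from stability goes back to Miller (1975), who showed that componentwise stable matrix multiplication needs cubically many multiplications. Our counting argument descends from the monotone bounds of Nechiporuk (1969), Mehlhorn (1979) and Pippenger (1980) for matrices without large all-ones blocks. We extend it to stable circuits with subtraction, and to cubic forms in which the obstructing coefficients are small but nonzero. A critical branching process then yields the required structure inside a complete tree.

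Section 2 defines the problem and the model of computation. Section 3 proves the lower bound for single trees, and Section 4 carries it over to boosting. Section 5 gives the faster algorithm, and Section 6 concludes. The propositions are proved in Appendix A.

## 2 Shapley Values of $R^2$ and Their Stable Calculation

### 2.1 Model specification

Consider a binary tree on features $\mathcal P=\{1,\dots,p\}$. Leaf $l$ has value $v_l$, and $F^l$ is the set of features on its path. The *cover* of an edge is the fraction of the parent's training samples that take this edge.

Fix a sample $x$ and a subset $F\subseteq\mathcal P$. An edge whose feature is in $F$ receives the factor 1 if $x$ satisfies its condition, and 0 otherwise. Every other edge receives its cover. Let $W_l(F,x)$ be the product of these factors along the path to $l$. The prediction from $F$ is
$$\hat m_F(x)=\sum_l v_lW_l(F,x).$$

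For a feature $j$, draw $t$ uniformly from $[0,1]$ and put each other feature in $F$ independently with probability $t$. This gives $F$ the Shapley weights (Owen, 1972). The Shapley value of the squared prediction is therefore
$$\phi_{\hat m^2,j}(x)=E\big[\hat m^2_{F\cup j}(x)-\hat m^2_F(x)\big]=\sum_{l,l'}T_j^{ll'}(x),$$
where the sum is over ordered pairs and
$$T_j^{ll'}(x)=v_lv_{l'}\,E\big[W_l(F\cup j,x)W_{l'}(F\cup j,x)-W_l(F,x)W_{l'}(F,x)\big].\tag{1}$$
Q-SHAP evaluates these terms and adds them.

### 2.2 From $R^2$ to a cubic form

Let $\phi_{\hat m,j}$ be the ordinary TreeSHAP value and $Q_\emptyset$ the total sum of squares. With sample weights $\omega_i$, the feature-specific $R^2$ is
$$\phi_{R^2,j}=\frac1{Q_\emptyset}\sum_{i=1}^n\omega_i\big(2y_i\phi_{\hat m,j}(x_i)-\phi_{\hat m^2,j}(x_i)\big).$$
Its expensive part is the cubic form
$$\Phi(\omega,v)=\sum_{i=1}^n\omega_i\,\phi_{\hat m^2,j}(x_i).\tag{2}$$

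We treat the weights and leaf values as inputs. The splits, covers and feature vectors are fixed, and any calculation involving only these is free. Keeping the weights as inputs prevents the sum over samples from being hidden in this free calculation.

We write $|\Phi|$ for the sum of the absolute values of the monomials of $\Phi$. In (2), it equals $\sum_{i,l,l'}|\omega_iT_j^{ll'}(x_i)|$.

### 2.3 From rounding errors to stable circuits

A *circuit* calculates $\Phi$ from the inputs and arbitrary real constants by binary additions and multiplications. Negative constants provide subtraction. Its *size* $C$ is the number of operations.

We draw a circuit as a network. Each input, constant and operation sends its result along a wire to its own *copy vertex*. From there, one wire goes to each use of that result. A last wire takes the output to a terminal. After unused inputs and constants are deleted, there are at most $6C$ wires.

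Let $g_e$ be the polynomial on wire $e$, let $\beta_e$ be the derivative of the output with respect to the value on $e$, and put $\sigma_e=g_e\beta_e$. If each wire suffers a relative error $\delta_e$, the output changes to first order by $\sum_e\delta_e\sigma_e$. We call the circuit **$\kappa$-stable** if
$$\sum_e|\sigma_e|\le\kappa\,|\Phi|\qquad\text{at all real inputs.}\tag{3}$$

Three cases show the scope of this definition.

- **The leaf-pair sum.** Given the coefficients in (1), pairwise summation has size $O(nL^2)$ and is $O(\log nL)$-stable.
- **Local values.** Suppose a circuit returns all $n$ values $\phi_{\hat m^2,j}(x_i)$, each satisfying the analogue of (3). With $2n$ more operations it gives a $(\kappa+O(\log 2n))$-stable circuit for $\Phi$.
- **Cancellation-free circuits.** These calculate $|\Phi|$ on nonnegative inputs when their constants are replaced by absolute values. Evaluate constant subexpressions in advance and use each constant once. Then every wire has $|\sigma_e|\le3|\Phi|$, because $\Phi$ is cubic, so the circuit is $18C$-stable.

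## 3 The Lower Bound for Single Trees

A circuit saves work by handling many terms together, for example by multiplying two long sums. Stability forbids this when the resulting block contains a term whose true coefficient is tiny. Proposition 1 turns this observation into a count of operations. Proposition 2 supplies trees in which every large block contains such a term.

### 3.1 Counting the operations of a stable circuit

Let $I_1,I_2,I_3$ be disjoint groups of variables with $|I_2|,|I_3|\le N$. Let $\Phi$ be a cubic form in these variables, in which every monomial has exactly one factor from $I_1$ and at most one from $I_3$. For a triple $\mu\in I_1\times I_2\times I_3$, write the coefficient of its monomial as $c_0\Gamma(\mu)$, where $c_0\ne0$ is fixed and $|\Gamma|\le1$. Some pairs of variables from different groups are declared to *conflict*.

**Proposition 1.** *Let $s,\kappa\ge1$, $0<\lambda\le1$ and $\theta=\lambda^2/(16\kappa)$. Suppose that:*

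1. *whenever $A$ and $B$ are subsets of two different groups with $|A|,|B|>s$, some member of $A$ conflicts with some member of $B$;*
2. *$|\Gamma|\le\theta^3/N$ on every triple that contains a conflicting pair;*
3. *there are $G\ge1$ triples on which $|\Gamma|\ge\lambda$, and they form at least a fraction $\lambda$ of the triples with $\Gamma\ne0$.*

*Then every $\kappa$-stable circuit for $\Phi$ has size at least $G/(12s^3)$.*

The threshold in condition 2 depends on neither $|I_1|$ nor the circuit size. This will let us explain the same samples that determine the covers.

### 3.2 Trees without large compatible sets of leaves

For binary features, a *literal* is a condition $X_k=0$ or $X_k=1$. Two leaves *clash* on a feature if their paths contain opposite literals of it.

**Proposition 2.** *Let $H\ge2$ and $0<\gamma\le1/2$, and put*
$$h=\lceil\gamma^6H/16\rceil,\qquad s_0=55\,\gamma^{-1}H^2e^{7\gamma H}.$$
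*There are complete trees $\mathcal A$ and $\mathcal B$ of height $H$ on a shared set of binary features, with no feature repeated along a path, such that:*

1. *at least $\frac12e^{-2\gamma H}4^H$ pairs of leaves, one from each tree, have no feature in common;*
2. *for any set of more than $s_0$ leaves of $\mathcal A$ and any set of more than $s_0$ leaves of $\mathcal B$, some leaf of the first set clashes with some leaf of the second on at least $h$ features.*

The trees are random. If two sets of leaves never clash, one of them uses at most half of all literals. When only these literals are allowed, a random node keeps on average about one of its two children. The surviving leaves thus form an almost critical branching process. Its upper tail is light enough for a union bound over all sets of literals.

### 3.3 The bound

**Theorem 1.** *Let $D\ge5$, $L=2^D$, $n\ge1$, $\kappa\ge1$ and $n^*=(\kappa L)^{36D}$. There exist a training set of at most $\max(n,n^*)$ samples with binary features, a complete tree of depth $D$ with the covers of this set, $n$ of the training samples, and a feature $j$, such that every $\kappa$-stable circuit for (2) has size*
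$$\Omega\!\left(\frac{nL^2}{(D^3+\log n)^3}\right).$$
*The implied constant is absolute. If $n\ge n^*$, the $n$ samples are the whole training set.*

*For every $\varepsilon>0$ there is also a constant $c_\varepsilon$ such that, for $D\ge c_\varepsilon$, the same statement holds with $n^*=(\kappa L)^{c_\varepsilon}$ and the lower bound $nL^{2-\varepsilon}/\log^3(2n)$.*

**Proof.** Take $\mathcal A$ and $\mathcal B$ from Proposition 2, with parameters satisfying $H+h\le D-2$. We fix these parameters at the end.

*The tree.* The root tests $X_1$, its 0-child tests $X_2$, and its 1-child tests $X_3$. These three features are used nowhere else, and we take $j=2$. Attach $\mathcal A$ at the node $(X_1,X_2)=(0,0)$ and $\mathcal B$ at the node $(X_1,X_3)=(1,0)$. Complete the other two branches to depth $D$ with fresh features.

Extend each leaf of $\mathcal A$ and $\mathcal B$ by a complete subtree of height $D-2-H$. Each such subtree has its own *private* features, one per level. We *mark* its leaf at which all private features equal 1.

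*The training set.* Put $R=\lceil(\kappa L)^{34/h}\rceil\ge2$. Call an edge *lower* if its parent has depth at least 2. For each leaf whose path has $q$ lower 0-edges, add $(R-1)^q$ *background samples* that reach it. Each lower 1-edge then takes a fraction $1/R$ of the background samples at its parent. Their total number is $n_{\rm b}=4R^{D-2}$, and
$$3n_{\rm b}\le3L(\kappa L)^{34D/h}\le(\kappa L)^{36D/h}.\tag{4}$$

Next add $n_{\rm p}$ *probes*. Every probe has $(X_1,X_2,X_3)=(0,1,1)$ and has value 1 on all shared features of $\mathcal A$ and $\mathcal B$. For each marked leaf $l$, probe $i$ has a common value $b_{il}\in\{0,1\}$ on the private features of $l$. These bits are chosen below, and all remaining features are 0. The probes enter neither $\mathcal A$ nor $\mathcal B$, so the lower covers in those two branches remain $1/R$ and $1-1/R$.

If $n\ge2n_{\rm b}$, take $n_{\rm p}=n-n_{\rm b}$ and explain the whole training set. Otherwise take $n_{\rm p}=n$ and explain the probes. In both cases $n_{\rm p}\ge n/2$, and the training set has at most $\max(n,3n_{\rm b})$ samples.

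*The coefficients.* Let $I_1$ consist of the weights of the probes. Let $I_2$ and $I_3$ consist of the values of the marked leaves under $\mathcal A$ and $\mathcal B$, respectively, so that $N=2^H$. Set all other inputs to zero, which preserves (3).

No path through $\mathcal B$ uses feature 2, so (1) vanishes when both leaves belong to $I_3$. The restricted $\Phi$ therefore has the form required in Section 3.1.

Now let $l\in I_2$, $l'\in I_3$, and let $x_i$ be a probe. We have $W_l(F\cup\{2\},x_i)=0$. We also have $W_{l'}(F,x_i)=0$ whenever $F$ contains 1 or 3. Let $\pi$ and $\pi'$ be the fractions of training samples that enter $\mathcal A$ and $\mathcal B$. By (1), the coefficient of $\omega_iv_lv_{l'}$ is $-2\pi\pi'\,\Gamma(i,l,l')$, with
$$\Gamma(i,l,l')=E\big[\mathbf 1\{1,3\notin F\}\,W^\circ_l(F,x_i)\,W^\circ_{l'}(F,x_i)\big]\in[0,1].$$
Here $W^\circ$ is the product over lower edges only.

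*Small coefficients.* Declare that probe $i$ conflicts with a marked leaf $l$ if $b_{il}=0$. Declare that $l\in I_2$ conflicts with $l'\in I_3$ if they clash on at least $h$ features.

In the first case, each of the at least $h$ private edges of $l$ has factor 0 or $1/R$. In the second case, consider a feature on which the leaves clash. If it lies in $F$, its 0-edge has factor 0. Otherwise its 1-edge has factor $1/R$. Hence every triple containing a conflict has $\Gamma\le R^{-h}\le(\kappa L)^{-34}$. With $\lambda=L^{-5}$, this is at most $\theta^3/N$, so condition 2 of Proposition 1 holds.

*Large coefficients.* Call $(i,l,l')$ *good* if $b_{il}=b_{il'}=1$ and the lower edges of $l$ and $l'$ have no feature in common. Consider the event that $F$ contains the features of their lower 1-edges, avoids those of their lower 0-edges, and avoids 1 and 3. This event prescribes $2D-2$ features. If $u$ of them are to be included, its probability is
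$$\int_0^1t^u(1-t)^{2D-2-u}\,dt\ \ge\ \frac{2^{-(2D-2)}}{2D-1}.$$
On this event, all $2D-4$ lower factors are at least $1/2$. Thus good triples have $\Gamma\ge2^{-5D}=\lambda$.

*Choice of the bits.* Draw the $b_{il}$ independently and uniformly, and put $s_1=\lceil\log_2(nL)\rceil+3$. The matrix $(b_{il})$ contains an $s_1\times s_1$ all-ones submatrix with probability at most $(nL2^{-s_1})^{s_1}\le1/8$.

Among triples whose leaves share no lower feature, the fraction that are good has mean $1/4$. It is therefore at least $1/8$ with probability at least $1/7$. So some choice of bits has no such submatrix and gives
$$G\ge\tfrac1{16}\,n_{\rm p}\,4^He^{-2\gamma H}$$
good triples. There are $n_{\rm p}4^H$ triples in all, and $e^{-2\gamma H}/16\ge\lambda$, so condition 3 holds. By Proposition 2 and the choice of bits, condition 1 holds with $s=\max(s_0,s_1)$. Proposition 1 now gives
$$C\ge\frac{n\,4^He^{-2\gamma H}}{384\,\max(s_0,s_1)^3}.\tag{5}$$

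*Parameters.* For the first statement, take $H=D-3$ and $\gamma=1/H$. Then $h=1$ and $s_0=O(D^3)$, so (4) and (5) give the claim.

For the second, take $\gamma=\min(\varepsilon,1)/40$ and $H=\lfloor(1-\gamma)D\rfloor$. For large $D$ we have $H+h\le D-2$, and $D/h$ is bounded in terms of $\varepsilon$. The right side of (5) is at least $nL^{2-36\gamma}/\big(O_\varepsilon(D^6)\log^3(2n)\big)$, which exceeds the stated bound for large $D$. $\blacksquare$

Taking $\kappa=18nL^2$ shows that the same lower bounds hold for cancellation-free circuits of any depth. In that case, the explained samples are a proper subset of the training set.

## 4 The Lower Bound for Tree Ensembles from Boosting

For $K$ boosted trees, Jiang et al. (2025) decompose the loss reduction of each stage and add the results. Up to the square of the learning rate, the quadratic part is
$$\Phi_K(\omega,v)=\sum_{k=1}^K\sum_{i=1}^n\omega_i\,\phi^{(k)}_{\hat m^2,j}(x_i),$$
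where each tree has its own leaf values. All stages use the same samples, so a circuit might share work among them. In the worst case, this saves at most logarithmic factors.

**Theorem 2.** *Theorem 1 holds for $\Phi_K$ and $K$ complete trees on one training set, with $\kappa L$ replaced by $\kappa KL$ in $n^*$ and with $n$ replaced by $Kn$ in the two lower bounds. In particular, every $\kappa$-stable circuit has size*
$$\Omega\!\left(\frac{KnL^2}{(D^3+\log Kn)^3}\right).$$

**Proof.** Take $K$ copies of the tree in Theorem 1, each with its own private features, and put $R=\lceil(\kappa KL)^{34/h}\rceil$. Give each background sample equal values on corresponding private features. All trees then have the same covers, and hence the same $\pi$ and $\pi'$. For the probes, draw the bits $b_{il}$ independently over the marked leaves of all trees.

Let $I_2$ and $I_3$ collect the marked leaves of all trees, so that $N=K2^H$. Keep the previous conflicts, and also declare $l\in I_2$ and $l'\in I_3$ to conflict when they lie in different trees. Such pairs have $\Gamma=0$, so condition 2 of Proposition 1 holds with the new $R$.

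If nonempty subsets of $I_2$ and $I_3$ have no conflict, they lie in one tree, where Proposition 2 applies. The matrix $(b_{il})$ has at most $KL$ columns, so we take $s_1=\lceil\log_2(KnL)\rceil+3$. Condition 1 follows as before.

Finally, the lower bound on $G$ and the upper bound on the number of nonzero coefficients both gain a factor $K$. Thus condition 3 holds, and the numerator of (5) gains a factor $K$. $\blacksquare$

This matches the $O(KnL^2D^2)$ cost of Q-SHAP up to a power of $\log(KnL)$.

## 5 A Faster Algorithm without Stability

We now allow arbitrary cancellation. The tree may be any tree of depth at most $D$, and features may repeat along a path. The notation $O^*$ hides factors polynomial in $D$, including the cost of dictionary lookups. Throughout, $\delta=0.004$.

### 5.1 Distributing the squared prediction to feature subsets

Put each feature $k$ in $F$ independently with probability $t_k$, and let $\Psi(\mathbf t)=E[\hat m_F^2(x)]$. By Section 2.1,
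$$\phi_{\hat m^2,j}(x)=\int_0^1\partial_j\Psi(t,\dots,t)\,dt.\tag{6}$$

The functions $\chi_S=\prod_{k\in S}(\mathbf 1\{k\in F\}-t_k)$ are orthogonal, with $E\chi_S^2=\tau_S=\prod_{k\in S}t_k(1-t_k)$. Group the edge factors of a leaf by feature to write
$$W_l=\prod_k\big(f_{lk}+d_{lk}\chi_{\{k\}}\big),$$
where $f_{lk}=1$ and $d_{lk}=0$ for $k\notin F^l$. Let $c_l(S)$ be the coefficient of $\chi_S$ in $v_lW_l$. It vanishes unless $S\subseteq F^l$. Then
$$\Psi(\mathbf t)=\sum_{l,l'}\sum_S\tau_S\,c_l(S)\,c_{l'}(S).\tag{7}$$

There are two ways to evaluate a part of (7). The first, as in Q-SHAP, fixes a pair of leaves and uses
$$\sum_Sz^{|S|}\tau_Sc_l(S)c_{l'}(S)=v_lv_{l'}\prod_{k\in F^l\cup F^{l'}}\big(f_{lk}f_{l'k}+z\,t_k(1-t_k)\,d_{lk}d_{l'k}\big).\tag{8}$$
This gives the sum over all $S$ of a prescribed size in $O^*(1)$ operations. We can also prescribe the part of $S$ outside a set $U$, by keeping one of the two terms in each factor outside $U$.

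The second way, as in Guha (2026), fixes $S$ and sums over leaves first. Write $c_A(S)=\sum_{l\in A}c_l(S)$ for a set $A$ of leaves. If only some sets $S$ are needed, the full table can be avoided.

**Proposition 3.** *For any set $A$ of leaves and any list of at most $2^{(2-6\delta)D}$ sets of $O(D)$ features, all listed values $c_A(S)$ can be calculated in $O^*(2^{(2-2\delta)D})$ operations, without division.*

### 5.2 The algorithm

We combine the two ways by using two familiar devices: removing dense clusters, as in Andoni and Razenshteyn (2015), and separating frequent from rare items, as in Alon et al. (1997). Call two leaves *close* if their paths share more than $0.46D$ features.

> **Algorithm 1**
>
> 1. Once per tree, find all close pairs. While some leaf $u$ is close to at least $2^{(1-\delta)D}$ unassigned leaves, make these leaves a cluster with *pivot* $U=F^u$. Let $A_0$ be the leaves left over.
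> 2. Evaluate the terms of (7) with $l\in A_0$, using a table for $|S|\le0.46D$ and (8) for larger $S$.
> 3. For each cluster, evaluate the terms with $l$ in that cluster by Cases 1 and 2 below.
> 4. Differentiate the calculation and integrate as in (6).

**Theorem 3.** *After $O(L^2D)$ preprocessing of a tree of depth at most $D$, Algorithm 1 calculates $\phi_{\hat m^2,j}(x)$ exactly, for all features $j$ in the tree, in $O^*(2^{1.996D})=O(3.99^D)$ operations per sample.*

**Proof.** Step 1 takes $O(L^2D)$ time and creates at most $2^{\delta D}$ clusters.

In Step 2, Hoeffding's inequality shows that each path has at most $2^De^{-0.0032D}\le2^{(1-\delta)D}$ feature subsets of size at most $0.46D$. We tabulate these over $A_0$ and over all leaves, and combine the two tables. Larger sets $S$ contribute only for close pairs. Each leaf is close to fewer than $2^{(1-\delta)D}$ leaves of $A_0$, and we apply (8) to each such pair. Step 2 therefore costs $O^*(2^{(2-\delta)D})$.

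For Step 3, fix a cluster $A$ with pivot $U$. Split its terms into $O(D^2)$ parts according to
$$b=|F^{l'}\cap U|,\qquad d=|S\cap U|.$$
Fix one part, and let $B$ be the set of leaves $l'$ with this value of $b$. We need the sum of $\tau_Sc_A(S)c_B(S)$ over all $S$ with $|S\cap U|=d$.

*Case 1: $d\ge0.585\,b+6\delta D$.* Since $\binom bd\le3^b2^{-d}$, the number of such sets contained in a path of $B$ is at most
$$2^D\,2^{D-b}\binom bd\le2^{2D+0.585b-d}\le2^{(2-6\delta)D}.$$
We list them and apply Proposition 3 to $A$ and to $B$.

*Case 2: $d<0.585\,b+6\delta D$.* The number of choices for $S\cap U$ is at most
$$\binom Dd\le(1+2^{-1.7})^D\,2^{1.7d}\le2^{0.3872D+b+10.2\delta D}.$$
Call a set $S'$ disjoint from $U$ *frequent* if it is contained in $F^l$ for more than $2^{b-2\delta D}$ leaves $l\in A$. Each leaf of $A$ has fewer than $0.54D$ features outside $U$. There are thus at most $2^{1.54D}$ pairs $(l,S')$ with $l\in A$ and $S'\subseteq F^l\setminus U$, and we list them. It follows that at most $2^{1.54D-b+2\delta D}$ sets are frequent. The number of sets $S$ for which $S\setminus U$ is frequent is then at most
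$$2^{(1.9272+12.2\delta)D}=2^{(2-6\delta)D},$$
so Proposition 3 handles their terms.

If $b<2\delta D$, every listed $S'$ is frequent and no terms remain. Otherwise, run through the at most $2^{2D-b}$ pairs $(l',S')$ with $l'\in B$ and $S'\subseteq F^{l'}\setminus U$. When $S'$ is not frequent, at most $2^{b-2\delta D}$ leaves $l\in A$ contain it. For each resulting triple $(l,l',S')$, equation (8) gives the sum over all choices of $S\cap U$. There are at most $2^{(2-2\delta)D}$ such triples.

Each cluster therefore costs $O^*(2^{(2-2\delta)D})$. Altogether, we have a division-free circuit of size $O^*(2^{(2-\delta)D})$ for the polynomial $\Psi(\mathbf t)$.

By the theorem of Baur and Strassen (1983), all first partial derivatives of a circuit can be calculated with a constant-factor increase in size. The integrand in (6) has degree at most $2D-1$, so interpolation at $2D$ rational points integrates it exactly. Finally, $2^{1.996}<3.99$. $\blacksquare$

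A training set has $n\ge L$ samples, which absorbs the preprocessing cost. Hence all feature-specific $R^2$ values of $K$ boosted trees can be calculated in $O(Kn\,3.99^D)$ operations.

## 6 Conclusion

On balanced trees, the cost of visiting every pair of leaves is tied to componentwise stability. With stability, Q-SHAP can be improved in the worst case only by logarithmic factors, even if work is shared across samples and boosting stages. In particular, its stable speedups cannot come from balance alone. Without stability, the worst-case exponent of $L$ on complete trees is strictly below two.

The lower bound has a definite scope. It concerns circuits without branching or division on the inputs, and it charges a relative error to every operand and result. It does not constrain methods that promise only a small absolute error. Its trees have skewed covers and are not claimed to arise from greedy training. The gain in Theorem 3 is too small to matter in practice, and the best possible base between 2 and 3.99 remains open.

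## Appendix A: Proofs

### Proof of Proposition 1

Take a $\kappa$-stable circuit of size $C$. Divide $\Phi$ and all $\beta_e$ and $\sigma_e$ by $c_0$, which preserves (3).

**Step 1: each wire carries a factored trilinear form.** We have $|\sigma_e|\le\kappa|\Phi|$. Scaling the variables of $I_1$ toward zero and toward infinity shows that $\sigma_e$ is homogeneous of degree 1 in $I_1$. In the same way, it is homogeneous of degree 2 in $I_2\cup I_3$. Scaling $I_3$ toward infinity shows that its degree in $I_3$ is at most 1.

Let $M_e$ be the part of $\sigma_e$ that involves $I_3$. It is trilinear in the three groups, and we write $M_e(\mu)$ for its coefficients. Given $\mu=(\xi_1,\xi_2,\xi_3)$, set $\xi_1=\xi_2=1$, set the variables outside $\mu$ to zero, and let $\xi_3\to\infty$ in (3). This gives
$$\sum_e|M_e(\mu)|\le\kappa\,|\Gamma(\mu)|.\tag{9}$$

Call $e$ *live* if $M_e\ne0$. For a nonzero polynomial $f$, let $\bar f$ be its part of highest degree in $I_3$. A live wire has $M_e=\bar g_e\bar\beta_e$. Factors of a homogeneous polynomial are homogeneous, so these two factors split the three groups between them.

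Put $d_e=\deg\bar g_e$. If $d_e\in\{1,2\}$, one factor is linear in some group $I_a$ and the other is bilinear in the remaining groups. We then say that $e$ has *axis* $a$.

The chain rule gives the following local rules.

- At an addition, all wires have the same $\beta_e$. At a copy vertex, all have the same $g_e$. In either case, the live wires share a factor, have the same $d_e$, and have the same axis if they have one. The incoming $M_e$ and the outgoing $M_e$ have equal sums.
- At a multiplication with operand wires $e_1,e_2$ and result wire $e_3$, all three wires have $\sigma_e=g_{e_1}g_{e_2}\beta_{e_3}$. If they are live, they carry the same form $M=\bar g_{e_1}\bar g_{e_2}\bar\beta_{e_3}$.

At a live multiplication, $(d_{e_1},d_{e_2},d_{e_3})$ is, up to the order of the operands, one of
$$(0,0,0),\quad(0,3,3),\quad(0,1,1),\quad(0,2,2),\quad(1,2,3),\quad(1,1,2).$$
In the first two cases no wire has an axis. In the next three, exactly two wires have an axis, and it is the same one. In the last case the three wires have three different axes. We then call the vertex $c$ a *center* and write $M_c$ for its form.

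**Step 2: two conservation laws.** Send the flow $M_e\mathbf 1\{d_e\ge2\}$ along each live wire. This flow vanishes at inputs and constants, and equals $\Gamma$ at the terminal. By the local rules, it is conserved at all other vertices except centers, and center $c$ creates $M_c$. Hence
$$\Gamma=\sum_cM_c.\tag{10}$$

For each axis $a$, define a second flow, supported on the wires of axis $a$. It equals $M_e$ when $d_e=1$ and $-M_e$ when $d_e=2$. The local rules show that inflow minus outflow is $M_c$ at each center $c$, and zero at every other operation and copy vertex.

**Step 3: only irregular wires matter.** Normalize the absolute coefficients of a nonzero trilinear form to a probability distribution on triples. Call the form *wide in direction $a$* if no set of at most $s$ variables of $I_a$ has marginal probability at least $1-\theta$. A wire of axis $a$ is:

- *small* if $M_e$ is wide in no direction;
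- *large* if $M_e$ is wide in direction $a$ and in another direction;
- *regular* otherwise.

Small and large wires are *irregular*.

For a wire of axis $a$, the linear factor determines whether it is wide in direction $a$. The bilinear factor determines whether it is wide in the other directions. A regular wire is wide in direction $a$ exactly when it is wide in neither other direction. So for a regular wire, *either factor alone* determines whether it is wide in direction $a$.

Let $E_a$ be the set of regular wires of axis $a$ that are wide in direction $a$, and let $V_a$ be the set of their endpoints. No input belongs to $V_a$, since its wire has a single variable as its linear factor. Neither do constants or the terminal, whose wires have no axis.

At a vertex of $V_a$, every regular wire of axis $a$ belongs to $E_a$. Indeed, it shares a factor or its whole form with a member of $E_a$. Hence every wire of axis $a$ with exactly one endpoint in $V_a$ is irregular. Summing inflow minus outflow of the second flow over $V_a$ gives
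$$\sum_{c\in V_a}M_c=\sum_e\pm M_e,\tag{11}$$
where the right side runs over distinct irregular wires of axis $a$.

A center lies in $V_a$ exactly when its form is wide in direction $a$ only. Thus it lies in at most one $V_a$. If it lies in none, its form is wide in no direction or in at least two, so $M_c=M_e$ for an irregular wire $e$ at $c$. No wire joins two centers, since wires entering a center have $d_e=1$ and the wire leaving it has $d_e=2$. Combining (10) and (11), we obtain
$$|\Gamma(\mu)|\le2\sum_{e\text{ irregular}}|M_e(\mu)|\qquad\text{for every }\mu.\tag{12}$$

**Step 4: counting.** Let $Z$ be the number of triples with $\Gamma\ne0$. By the *mass* of a form we mean the sum of its absolute coefficients.

Each small wire has all but a fraction $3\theta$ of its mass in a box of at most $s^3$ triples. Let $\Omega$ be the union of these boxes, so that $|\Omega|\le6Cs^3$. By (9), small wires have total mass at most $3\theta\kappa Z$ outside $\Omega$.

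A large wire is wide in its axis and in another direction, and the corresponding two coordinates are independent. At least one of these two groups has at most $N$ variables. Let $A$ be the set of its variables with marginal probability at least $\theta/N$. Then $A$ has probability at least $1-\theta$, so $|A|>s$.

By condition 1, at most $s$ variables of the other group conflict with no member of $A$. The remaining variables of that group have probability more than $\theta$. By independence, triples containing a conflict hold at least a fraction $\theta^2/N$ of the wire's mass. By (9) and condition 2, the total mass of large wires is therefore at most
$$\frac N{\theta^2}\cdot\kappa Z\,\frac{\theta^3}N=\theta\kappa Z.$$

Now (12) and condition 3 give
$$\sum_{\mu\notin\Omega}|\Gamma(\mu)|\le8\theta\kappa Z=\tfrac12\lambda^2Z\le\tfrac12\lambda G.$$
So $\Omega$ contains at least half of the $G$ triples in condition 3, and $6Cs^3\ge G/2$. $\blacksquare$

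### Proof of Proposition 2

Use $p_0=H+\lceil H/\gamma\rceil$ features, so that $3H\le p_0\le2H/\gamma$. Generate the two trees independently from the root down. Each node chooses uniformly among the features not used by its ancestors.

**Disjoint pairs.** A fixed pair of leaves has no common feature with probability at least
$$\Big(1-\frac H{p_0-H}\Big)^H\ge(1-\gamma)^H\ge e^{-2\gamma H}.$$
The fraction of such pairs lies in $[0,1]$. Property 1 therefore holds with probability at least $\frac12e^{-2\gamma H}\ge\frac12e^{-H}$.

**A tail bound.** Fix a set $U$ of at most $p_0+H$ literals. Give weight 1 to the literals in $U$ and weight $\gamma$ to the others. The weight of a leaf is the product along its path. Let $Z_U$ be the total weight of the leaves of one tree. We bound its tail by the usual generating-function recursion for branching processes (Athreya and Ney, 1972).

Whatever its ancestors chose, the two literal weights $w_0,w_1$ at a node satisfy
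$$E[w_0+w_1]\le\frac{|U|+2p_0\gamma}{p_0-H}\le\frac{p_0+5H}{p_0-H}\le1+6\gamma.$$

Define $\zeta>0$ by $e^\zeta-1=\psi_0=e^{-1-6\gamma H}/H$, so that $\zeta\ge\psi_0/2$. For a subtree of height $d$, let $Y$ be its total leaf weight, measured from its own root. Let $\psi_d$ be the maximum of $Ee^{\zeta Y}-1$ over the choices of its ancestors.

Given the feature at a node and at its ancestors, its two subtrees are independent. Also $e^{wy}-1\le w(e^y-1)$ for $0\le w\le1$. Therefore
$$\psi_{d+1}\le E\big[(1+w_0\psi_d)(1+w_1\psi_d)\big]-1\le\psi_d(1+6\gamma+\psi_d).$$
By induction, $\psi_d\le\psi_0e^{d(6\gamma+1/H)}\le1/H$ for all $d\le H$. Thus $Ee^{\zeta Z_U}\le2$, and Markov's inequality gives $P(Z_U>5p_0/\zeta)\le2e^{-5p_0}$.

Take a union bound over both trees and at most $4^{p_0}$ sets $U$. Except with probability $4e^{-3p_0}\le4e^{-9H}$, all of them satisfy
$$Z_U\le5p_0/\zeta\le55\,\gamma^{-1}H^2e^{6\gamma H}.\tag{13}$$
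Since $4e^{-9H}<\frac12e^{-H}$, we can fix trees that satisfy both property 1 and (13).

**Clashes.** Let $A$ and $B$ be sets of leaves of the two trees, and suppose that every pair in $A\times B$ clashes on fewer than $h$ features.

Start with an empty set $U_A$ of literals. While some leaf of $A$ has more than $\gamma^2H$ literals outside $U_A$, add all its literals to $U_A$. There are $2p_0\le4H/\gamma$ literals, so at most $4/\gamma^3$ leaves are chosen. Build $U_B$ in the same way.

Each literal of $U_A$ whose opposite lies in $U_B$ comes from a clash between two chosen leaves. There are at most $(4/\gamma^3)^2(h-1)\le H$ such literals. Hence $|U_A|+|U_B|\le2p_0+H$, and by symmetry we may assume $|U_A|\le p_0+H$.

With respect to $U_A$, each leaf of $A$ has weight at least $\gamma^{\gamma^2H}\ge e^{-\gamma H}$. By (13), $|A|\le e^{\gamma H}Z_{U_A}\le s_0$, which proves property 2. $\blacksquare$

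### Proof of Proposition 3

Cut the tree at depth $r=\lceil2\delta D\rceil$ and write
$$\sum_{l\in A}v_lW_l=\sum_\nu P_\nu Q_\nu.$$
Here $\nu$ ranges over the nodes of depth $r$ and the leaves of smaller depth, so there are at most $2^r$ terms. The function $P_\nu$ is the product of the edge factors above $\nu$. The function $Q_\nu$ is the prediction of the subtree at $\nu$, with the values of leaves outside $A$ set to zero.

Expand each $Q_\nu$ in the basis $\chi_S$, one leaf at a time, and store its coefficients in a dictionary. A subtree has at most $2^{D-r}$ leaves, each with at most $2^{D-r}$ terms. The total cost is $O^*(2^{2D-r})$.

The function $P_\nu$ is a product of one-feature functions over at most $r$ features. The coefficient of $\chi_S$ in $P_\nu\chi_{S'}$ therefore vanishes unless $S$ and $S'$ agree outside these features. When they agree, it is a product of at most $r$ one-feature coefficients. These are read off, without division, from the identity
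$$f(z)=\big[(1-t)f(0)+tf(1)\big]+\big[f(1)-f(0)\big](z-t),\qquad z\in\{0,1\}.$$

Each listed $S$ thus needs at most $2^r$ lookups for each $\nu$. The total cost is
$$O^*\big(2^{2D-r}+4^r\,2^{(2-6\delta)D}\big)=O^*\big(2^{(2-2\delta)D}\big).\qquad\blacksquare$$
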